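# UNDECIDABLE IDENTIFIABILITY PROBLEMS FOR NOISY MARKOV FIELDS

Claude

*Autonomous unpublished manuscript*

We ask whether one can tell, from the description of a model, if the parameters of a stationary Markov random field and of a pixelwise independent noise are determined by the law of the noisy image. When the range of the interaction is bounded in advance and the noise matrix is invertible, an algorithm answers this question without solving the model. We prove that in the plane neither assumption can be dropped. If the range is finite but unknown and the noise is symmetric, identifiability of the noise level is undecidable exactly when the dimension is at least two and there are at least four colors. If the noise is known and periodic over the planar lattice, it is undecidable whether two interactions give the same observed law, unless the noise matrices all have linearly independent rows or all have rank one. An arbitrarily sparse periodic set of missing pixels in a black and white image is enough. Both results hold for strictly positive weights and in the absence of phase transition.

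**1. Introduction.** The parameters of a degraded image can be estimated only if they are identifiable, that is, if different values give different laws to the data. For Markov random fields this is hard to check, because the law of the data can seldom be written down. Here we describe the problem, the earlier work and our results informally. Precise statements are in Section 2.

An *image* assigns one of $q$ *colors* to each *pixel* of $\mathbb Z^d$. It is drawn from a stationary Markov random field, and each pixel is then passed independently through a noisy channel. The main example is *symmetric noise of level* $\varepsilon$, which replaces the color, with probability $\varepsilon$, by one of the other colors chosen uniformly.

In one dimension the identifiability problem goes back to Blackwell and Koopmans (1957). Linear algebra decides whether two hidden Markov chains have the same law [see Ito, Amari and Kobayashi (1992)], and simple rank conditions ensure identifiability [Gassiat, Cleynen and Robin (2016)]. For fields, Comets and Gidas (1992) proved the consistency of maximum likelihood, which locates the parameter to the extent that it is identifiable. Frigessi and Piccioni (1990) treated the planar Ising model through its exact solution. Bresler, Mossel and Sly (2013) gave a nonidentifiable example on a small graph.

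Barsky and Gandolfi (1995) proposed a way around exact solutions. For black and white images, they invert the noise on the frequencies of local patterns and obtain $\varepsilon$ as a root of a polynomial equation. Which equations are trivial (*null*), and which root is the right one, had to be settled model by model. They asked for a general method, conjectured that the smallest real root of a suitable equation always works, and named images with more colors as a test.

With four colors an elementary obstruction appears. Let $u=\mathbf 1_{\{1\}}-\mathbf 1_{\{2\}}$ and $v=\mathbf 1_{\{3\}}-\mathbf 1_{\{4\}}$, and consider the Markov chains with transition probabilities $(1+\eta u(k)v(l))/4$, for $0<\eta<1$. Since $uv=0$, symmetric noise merely reduces $\eta$. Every relation satisfied by this model is therefore null, and the conjecture does not extend to it. One could still hope to recognize all such exceptions. We show that this is impossible, and we determine where the impossibility begins.

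1. If the range is bounded in advance and the noise is invertible, identifiability is decidable, for all $d$ and $q$.
2. If the competing interactions may have any finite range, identifiability of the level of symmetric noise is decidable if and only if $d=1$ or $q\le3$. For $d\ge2$ it is undecidable even for black and white images, once the interactions may have period two in one direction.
3. Let $d=2$, and fix a known periodic noise that is neither injective nor completely uninformative. Then it is undecidable whether two given interactions lead to the same observed law. Thus identifiability is undecidable even for models with two parameter values.

The undecidability statements are the main results. They imply that, in the setting of Barsky and Gandolfi, no algorithm can determine which polynomial relations are null. They also imply that the size of the image needed to separate two distinguishable models in statement 3 has no computable bound.

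The closest earlier result that we know of is the theorem of Kari (1994) that surjectivity of planar cellular automata is undecidable. Surjectivity is equivalent to preservation of the uniform measure, so one cannot decide whether a given local function of uniform independent colors is again uniform. There the degradation mixes neighboring pixels and carries the computation. Here it is fixed in advance and acts on one pixel at a time, and in statement 2 it is invertible. Related undecidability results concern tensor network states [Scarpa, Molnár, Ge, García-Ripoll, Schuch, Pérez-García and Iblisdir (2020)] and noisy tilings [Gayral and Sablik (2022)]. Those settings allow hard constraints. In ours every pattern has positive probability, and the interaction can be arbitrarily weak.

We therefore place the constraints in the expansion of the density. Each term of the interaction is a product of functions $u$ and $v$, with $uv=0$, laid out on a rigid frame. Two overlapping terms have product zero unless they fit together like neighboring tiles, in which case they share only a small block of pixels. Symmetric noise preserves the supports of $u$ and $v$, and it creates dependence along chains of fitted terms. The noisy field is thus Markov exactly when these chains have bounded length. A noise that is not injective instead erases every term with a loose end, so that only closed assemblies are visible.

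Section 2 contains the definitions, statement 1 and the two theorems. Undecidability is proved in Section 3. Section 4, which can be read independently of Section 3, shows that the boundary in statement 2 is sharp.

**2. Definitions and the main results.** The colors form the set $\mathscr A=\{1,\dots,q\}$, with $q\ge2$. Intervals are intervals of integers, and a *box* is a product of intervals. A function of the image is *local* if it depends on finitely many pixels. We write $\langle f\rangle$ for its average when the colors are independent and uniform.

*The original image.* An *interaction of range* $R\ge1$ is a function $W:\mathscr A^{[0,R]^d}\to(0,\infty)$. It may also be regarded as an interaction of any larger range. It is *rational* if its values are rational. For finite $B\subset\mathbb Z^d$, let $\pi_W(x_B\mid x_{B^c})$ be the probability distribution on $\mathscr A^B$ proportional to

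$$\prod_{z:\,(z+[0,R]^d)\cap B\neq\emptyset}W\big(x_{z+[0,R]^d}\big).$$

Let $\mathscr M(W)$ be the set of stationary probability measures with these conditional distributions. Its elements are the *Markov fields* for $W$.

We use the following standard facts [see Georgii (1988)]. The set $\mathscr M(W)$ is nonempty, and its elements give positive probability to every finite pattern. Conversely, a stationary measure with this positivity is a Markov field if the conditional law of one pixel, given all the others, is a local function. These one-pixel laws determine $\pi_W$. Under Dobrushin's condition, which is an explicit finite inequality, only one measure has the conditional distributions $\pi_W$. The finite volume distributions then converge to it uniformly in the boundary condition.

*The noise and the observed image.* A *channel* is a finite stochastic matrix $K$ with rows indexed by $\mathscr A$. If the original image has law $\mu$, we write $\mu K$ for the law of the observed image. We use the same notation when pixel $i$ has its own channel $K_i$. More generally, a real matrix $G$ with row sums 1 acts on local functions by

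$$(Gf)(x_B)=\sum_{y_B}f(y_B)\prod_{i\in B}G(x_i,y_i),$$

and $(\mu G)(f)=\mu(Gf)$ defines a consistent family of signed marginals.

Symmetric noise of level $\varepsilon\in[0,1-1/q)$ is the channel $T_\lambda$, with $\lambda=1-q\varepsilon/(q-1)$, that acts on functions of one color by

$$T_\lambda f=\lambda f+(1-\lambda)\langle f\rangle. \tag{2.1}$$

We use (2.1) for all $\lambda>0$. These matrices are symmetric, and $T_\lambda T_{\lambda'}=T_{\lambda\lambda'}$.

*Identifiability.* Two pairs $(W,K)$ and $(W',K')$ are *confounded* if $\mu K=\mu'K'$ for some $\mu\in\mathscr M(W)$ and $\mu'\in\mathscr M(W')$. For symmetric noise we write $(W,\varepsilon)$ for the pair. The noise level is *identifiable at* $(W,\varepsilon)$ if this pair is not confounded with any $(W',\varepsilon')$ such that $\varepsilon'\ne\varepsilon$, whatever the range of $W'$.

*A finite criterion.* The next lemma inverts the noise, as Barsky and Gandolfi do. By conditioning on the original image outside a box, it removes all the unknown pattern probabilities.

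Let $W$ and $W'$ have range $R$, and put $B=[-R,R]^d$. For $y\in\mathscr A^B$ define

$$\psi_y(\omega)=\mathbf 1[\omega_B=y]-\pi_{W'}(y_0\mid y_{B\setminus0})\,\mathbf 1[\omega_{B\setminus0}=y_{B\setminus0}].$$

LEMMA 1. *Let $K$ and $K'$ be invertible $q\times q$ channels, and let $G=KK'^{-1}$. Then $(W,K)$ and $(W',K')$ are confounded if and only if*

$$\sum_{x_B}\pi_W(x_B\mid x_{B^c})\,(G\psi_y)(x_B)=0\qquad\text{for all }y\text{ and }x_{B^c}. \tag{2.2}$$

PROOF. Suppose that $\mu K=\mu'K'$, so that $\mu'=\mu G$. For every local function $h$ of the pixels outside $B$,

$$0=\mu'(\psi_yh)=\mu(G\psi_y\cdot Gh).$$

Since $G$ is invertible, $Gh$ ranges over all such functions. Hence the conditional expectation of $G\psi_y$ given $x_{B^c}$ vanishes almost surely. It is a local function, so it vanishes everywhere. This is (2.2).

Conversely, assume (2.2). Let $\mu_m$ and $\mu'_m$ be the Gibbs distributions for $W$ and $W'$ on the torus of side $m>4R+1$. The signed measure $\nu=\mu_mG$ satisfies $\nu(\psi_yh)=0$ for all $y$ and all functions $h$ of the pixels outside $B$. Therefore $\nu(\omega)/\mu'_m(\omega)$ does not depend on $\omega_0$. By translation invariance it is constant, and the constant is 1 because both measures have total mass 1. Thus $\mu_mK=\mu'_mK'$. Let $m\to\infty$ along a subsequence on which both sequences converge. □

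Condition (2.2) involves only the pixels in $[-2R,2R]^d$. After denominators are cleared, it is a finite system of polynomial equations, with integer coefficients, in the entries of $W,W',K$ and $K'$. Consider a model of bounded range with invertible channels, described by finitely many polynomial equations and inequalities with rational coefficients. Its identifiability is then a first order sentence about real numbers, and so it is decidable [Tarski (1951)]. This proves statement 1 of the Introduction.

*The main results.* We now remove the two assumptions in turn.

UNKNOWN RANGE THEOREM. *Fix $d\ge1$, $q\ge2$ and a rational $\varepsilon\in(0,1-1/q)$. Consider the problem of deciding, given a rational interaction $W$, whether the noise level is identifiable at $(W,\varepsilon)$.*

(i) *If $d\ge2$ and $q\ge4$, the problem is undecidable, even for interactions satisfying Dobrushin's condition.*

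(ii) *If $d\ge2$ and $q=2$, it is undecidable when the interactions and the fields are only required to be invariant under $2\mathbb Z\times\mathbb Z^{d-1}$.*

(iii) *For fully translation invariant interactions, it is decidable if $d=1$ or $q\le3$.*

SINGULAR NOISE THEOREM. *Let $d=2$ and $q\ge2$. Fix channels $K=(K_i)_{i\in\mathbb Z^2}$ with rational entries, periodic in both directions. Consider the problem of deciding, given rational interactions $W$ and $W'$, whether $(W,K)$ and $(W',K)$ are confounded. It is decidable if every $K_i$ has rank $q$, or if every $K_i$ has rank 1. In all other cases it is undecidable, even when $W'\equiv1$ and $W$ satisfies Dobrushin's condition.*

The second theorem applies, for example, to three colors of which two look alike. It also applies to black and white images, with or without symmetric noise, from which one pixel in each $L\times L$ block is periodically missing, for any fixed $L\ge2$.

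**3. Undecidability.** We prove three lemmas and then deduce the undecidability statements. The first lemma is geometric and serves both theorems. We take $d=2$ until the lemmas are proved.

*Tiles.* A *tile* $t$ has four nonnegative integer labels $t_1,t_{-1},t_2,t_{-2}$, on the sides facing $e_1,-e_1,e_2,-e_2$. Tiles at adjacent positions of $\mathbb Z^2$ *match* if their facing labels are equal and nonzero. A *snake* is a sequence of tiles at distinct positions in which consecutive tiles are adjacent and match. A *closed patch* is a nonempty finite collection of tiles at distinct positions in which every side with a nonzero label is matched. We use two known theorems.

(T1) *It is undecidable whether copies of the tiles in a given finite set can form an infinite snake* [Adleman, Kari, Kari, Reishus and Sosík (2009), where snakes are called ribbons].

(T2) *It is undecidable whether they can form a closed patch* [Kari (1994)].

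Statement (T2) is the finite tiling problem. Indeed, add a blank tile, with four zero labels, to a set that lacks it. Closed patches are then the nonblank parts of the valid tilings of the plane with finitely many, and at least one, nonblank tiles. Note also that, by König's lemma, a set without infinite snakes has snakes of bounded length.

*Pieces.* Fix a set of tiles, numbered $1,\dots,N$, with labels at most $\Gamma$, and fix an integer $L\ge1$. Choose an integer

$$r\ge\max\{7,\ N+1,\ (\Gamma+1)L,\ 2L+5\},$$

and put

$$n=3r,\qquad a_1=(2r,2r),\qquad a_2=(-2r,2r),\qquad J=[2,n]\setminus\{4,\,2r+1,\,2r+4\}.$$

To each tile $t$ we attach a figure in $[0,n]^2$, made of three parts.

The *frame* is the same for all tiles. It consists of three rows and two columns, with a few gaps. It carries the letter $u$ on the set $U$ and the letter $v$ on the set $V$, where

$$\begin{aligned}U&=\big([0,n]\times\{0,1,4\}\big)\setminus\{(r,0),(2r,0),(n,4)\},\\ V&=\big(\{0,n\}\times J\big)\cup\{(n,4)\}.\end{aligned} \tag{3.1}$$

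The *name* consists of the pixels $(j,2)$, $1\le j\le N$. The one indexed by the number of $t$ carries $u$, and the others carry $v$.

The *ports* are $L\times L$ blocks that carry no letters. For $1\le\ell\le\Gamma$ let

$$P^1_\ell=[\ell L,\,(\ell+1)L-1]\times[5,\,L+4],\qquad P^2_\ell=P^1_\ell+(2r,L).$$

The ports of $t$ are $P^j_{t_{-j}}$ and $P^j_{t_j}+a_j$, for $j=1,2$. A side with label 0 has no port.

A *piece* $p=(t,z)$ is the figure of $t$ translated by $z\in\mathbb Z^2$. Two pieces *clash* if some pixel carries $u$ in one and $v$ in the other. The pieces $(t,z)$ and $(t',z+a_j)$ are *linked* if $t_j=t'_{-j}\ne0$. Thus linking is the matching of tiles, with $a_1,a_2$ in place of $e_1,e_2$.

LEMMA 2. *Two distinct pieces clash, are disjoint or are linked. Linked pieces intersect exactly in their facing ports, which coincide. Pieces whose positions differ by a nonzero element of $\mathbb Za_1+\mathbb Za_2$ do not clash.*

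PROOF. Put the first piece at the origin and the second at $z=(h,k)$. By symmetry we may assume that $k>0$, or that $k=0\le h$. We may also assume that $|h|,k\le n$, since otherwise the pieces are disjoint. If $z=0$, the names clash. If $k=0<h$, there is a clash at $(n,4)$, because $(n-h,4)\in U$.

Let $k\ge1$. Put $c=n$ if $h\ge0$ and $c=0$ if $h<0$, and let $i=c-h\in[0,n]$. There is a clash at $(c,k+j)$ whenever $(i,j)\in U$ and $k+j\in J$.

If $i\notin\{r,2r\}$, we may use $j=0$ or $j=1$, and one of $k$ and $k+1$ lies in $J$. If $i\in\{r,2r\}$, we may use $j=1$ or $j=4$. The first choice works unless $k\in\{3,2r,2r+3,n\}$, and the second works for $k=3$ and $k=2r+3$. The only shifts left are

$$h\in\{\pm r,\pm2r\},\qquad k\in\{2r,3r\}. \tag{3.2}$$

For these shifts the frames are disjoint. Indeed, at heights $2r$ and above, the first frame lies in the columns $0$ and $n$, and neither is a column of the second frame. The rows of the second frame cross only the column $c$. They do so at $(c,k)$, where the second frame has a gap, and at the heights $k+1$ and $k+4$, which are not in $J$.

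The shifts (3.2) belong to $r\mathbb Z^2$, so we compare residues modulo $r$. A frame pixel has abscissa congruent to $0$, or height congruent to $0$, $1$ or $4$. No other pixel of a piece has abscissa congruent to $0$. The heights of names are congruent to $2$, those of ports with $j=1$ have residues in $[5,L+4]$, and those of ports with $j=2$ have residues in $[L+5,2L+4]$. Hence only pixels of the same kind can coincide. The two names are at different heights. Two ports of type $j$ meet only if $z=a_j$ and the facing labels agree, and then they coincide.

Finally, $a_1$ and $a_2$ are among the shifts (3.2), and every nonzero element of $\mathbb Za_1+\mathbb Za_2$ other than $\pm a_1,\pm a_2$ has a coordinate of modulus at least $4r>n$. □

Call a family of pieces *admissible* if no two of them clash. By Lemma 2, the pieces of an admissible family have distinct positions, each lettered pixel belongs to only one of them, and each port belongs to one or two of them.

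*The interaction.* Let $u,v,s:\mathscr A\to[-1,1]$ be rational functions of one color, with $uv=0$. They will be chosen below. For a piece $p$, let $g_p(x)$ be the product of $u(x_i)$ over its $u$-pixels and of $v(x_i)$ over its $v$-pixels. Let $f_p(x)$ be $g_p(x)$ times the product of $s(x_i)$ over the pixels of its ports. Define

$$W(x)=\prod_t\big(1+\eta f_{(t,0)}(x)\big), \tag{3.3}$$

where $\eta\in(0,1)$ is rational and small enough for Dobrushin's condition. Such an $\eta$ can be computed from the tiles. Let $\mu$ be the unique field for $W$.

Clashing pieces satisfy $g_pg_{p'}=0$. Hence, for a box $\Lambda$,

$$D_\Lambda:=\prod_{p\subset\Lambda}(1+\eta f_p)=\sum_F\eta^{|F|}\prod_{p\in F}f_p, \tag{3.4}$$

where $F$ ranges over the admissible families of pieces contained in $\Lambda$.

LEMMA 3. *Let $q\ge4$, $L=1$, $u=s=\mathbf 1_{\{1\}}-\mathbf 1_{\{2\}}$ and $v=\mathbf 1_{\{3\}}-\mathbf 1_{\{4\}}$.*

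(a) *If there is no infinite snake, then $\mu T_\lambda$ is a Markov field for every $\lambda\in(0,1]$.*

(b) *If there is an infinite snake, then $\mu T_\lambda$ is not a Markov field for any positive $\lambda\ne1$.*

PROOF. We first identify $\mu$. The four corners of $[0,n]^2$ are lettered, so a piece not contained in a box $\Lambda$ has a lettered pixel outside $\Lambda$. In an admissible family that pixel belongs to no other piece. Since $\langle u\rangle=\langle v\rangle=0$, averaging $D_{\Lambda'}$ over the pixels of $\Lambda'\setminus\Lambda$ gives $D_\Lambda$, for any larger box $\Lambda'$. In the same way $\langle D_\Lambda\rangle=1$. Thus the $D_\Lambda$ are the densities, relative to uniform colors, of the marginals of a stationary measure. Its conditional distributions are $\pi_W$, so it is $\mu$.

The matrix $T_\lambda$ is symmetric, and

$$T_\lambda u=\lambda u,\qquad T_\lambda v=\lambda v,\qquad (T_\lambda u^2)(3)\ne0\quad\text{for }\lambda\ne1, \tag{3.5}$$

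the last value being $2(1-\lambda)/q$. The density of $\mu T_\lambda$ on $\Lambda$ is therefore

$$(T_\lambda D_\Lambda)(y)=\sum_F\ \prod_{p\in F}\big[\eta\lambda^kg_p(y)\big]\ \prod_i(T_\lambda u^{m_i})(y_i). \tag{3.6}$$

Here $k$ is the number of lettered pixels in a piece, $i$ runs over the ports of $F$, and $m_i\in\{1,2\}$ is the number of pieces of $F$ containing $i$.

Call $p$ *active* in $y$ if $g_p(y)\ne0$. Active pieces never clash. Hence (3.6) is a sum over all subsets of the active pieces in $\Lambda$. By Lemma 2 it is a product with one factor for each connected component of these pieces under linking.

(a) A self-avoiding path of linked active pieces is a snake. So the components, regarded as sets of pixels, have diameter at most some constant $M$ in the maximum norm. The density (3.6) is positive, because $T_\lambda$ is a channel.

Change $y$ at the origin. Only pieces containing the origin can change their activity. Hence the components at distance greater than $n$ from the origin, and their factors, are unchanged. The other components and their factors are determined by the colors within distance $M+2n$ of the origin. For large $\Lambda$, the conditional law of $y_0$ given the rest of $\Lambda$ is thus a local function that does not depend on $\Lambda$. So $\mu T_\lambda$ is a Markov field.

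(b) Lay out an infinite snake on $\mathbb Za_1+\mathbb Za_2$. By Lemma 2 its pieces form an admissible family. Take two of them that are far apart, and join them by a shortest path $p_1,\dots,p_m$ of linked pieces in this family. Consecutive pieces of the path share a port, and all other pairs are disjoint. Let $\alpha$ and $\beta$ be $u$-pixels of $p_1$ and $p_m$, respectively.

In a large box $\Lambda$, let $y_\alpha,y_\beta\in\{1,2\}$ be arbitrary. Give color 1 to the other $u$-pixels and to the unshared ports of the path, and color 3 to all remaining pixels. Then $p_1,\dots,p_m$ are active. No other piece is active: its $u$-pixels would have to lie in these pieces, whereas active pieces meet only in ports.

If $F$ is a nonempty proper subset of the path, some shared port has $m_i=1$ and contributes the factor $\lambda u(3)=0$. Only the empty family and the whole path remain, and so

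$$(T_\lambda D_\Lambda)(y)=1+c\,u(y_\alpha)u(y_\beta),$$

with $c\ne0$ by (3.5). If $\mu T_\lambda$ were a Markov field, the conditional odds of color 1 against color 2 at $\alpha$ would be $(1+cu(y_\beta))/(1-cu(y_\beta))$. They depend on $y_\beta$, and $\beta$ is arbitrarily far from $\alpha$. This is a contradiction. □

For the next lemma, let $(K_i)$ be as in the undecidable case of the singular noise theorem, and let $L\ge2$ be a period in both directions. Some $K_{i_0}$ has rank less than $q$, so there is a nonzero rational $s:\mathscr A\to[-1,1]$ with

$$\sum_xs(x)K_{i_0}(x,y)=0\qquad\text{for all }y. \tag{3.7}$$

Summing over $y$ gives $\langle s\rangle=0$. Some $K_{i_1}$ has rank at least 2, so for some output $y_*$ the function

$$\phi=K_{i_1}(\cdot,y_*)-\langle K_{i_1}(\cdot,y_*)\rangle$$

is not zero. Number the colors so that $\phi(1)>0$. Take $u=\mathbf 1_{\{1\}}$ and $v=1-u$, and increase $r$ so that $2r\phi(1)\ge4L^2+1$.

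LEMMA 4. *With these choices, $\mu K$ equals the law obtained by passing independent uniform colors through $K$ if and only if there is no closed patch.*

PROOF. Call an admissible family *closed* if each of its ports belongs to two pieces. By Lemma 2, a closed patch gives a nonempty finite closed family, and each linked component of such a family gives a closed patch. The number $w(F)=\langle\prod_{p\in F}f_p\rangle$ is positive if $F$ is closed. Otherwise it is zero, because $\langle s\rangle=0$. Let $\mu_\Lambda$ have density $D_\Lambda/Z_\Lambda$, where

$$Z_\Lambda(\eta)=\langle D_\Lambda\rangle=\sum_{F\text{ closed}}\eta^{|F|}w(F).$$

By Dobrushin's condition, local expectations under $\mu_\Lambda$ approach those under $\mu$, uniformly as the distance to the boundary of $\Lambda$ grows.

Suppose that there is no closed patch. Every nonempty $F$ in (3.4) then has an unshared port. This block contains a pixel $i$ with $K_i=K_{i_0}$, and the term of $F$ depends on $x_i$ only through a factor $s(x_i)$. By (3.7) the noise annihilates that term. Only the constant term remains, and the claim follows as $\Lambda\uparrow\mathbb Z^2$.

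Now suppose that there is a closed patch. If $F$ is not closed, then $\langle\phi(x_i)\prod_{p\in F}f_p\rangle=0$ for every $i$, since an unshared port has a pixel other than $i$.

If $F$ is closed, then $\prod_{p\in F}f_p/w(F)$ is the density of a product probability measure. Under it, the mean of $\phi(x_i)$ is $\phi(1)$ at $u$-pixels and $-\phi(1)/(q-1)\ge-\phi(1)$ at $v$-pixels. It is at least $-1$ in ports, and it is $0$ elsewhere. A piece has $3n+1$ pixels lettered $u$, it has $2n+N-8$ lettered $v$, and it has at most $4L^2$ pixels in ports. The first count exceeds the second by at least $2r$. So each piece contributes at least $2r\phi(1)-4L^2\ge1$ to the sum of the means, and

$$\sum_{i\in\Lambda}\mu_\Lambda(\phi(x_i))\ \ge\ \frac1{Z_\Lambda}\sum_{F\text{ closed}}|F|\,\eta^{|F|}w(F)=\frac{d\log Z_\Lambda}{d\log\eta}. \tag{3.8}$$

A large square $\Lambda$ contains a number proportional to $|\Lambda|$ of disjoint translates of one nonempty closed family. Any union of them is closed, and their weights multiply. Hence $\log Z_\Lambda(\eta)\ge c|\Lambda|$ for some $c>0$. On the other hand, (3.4) gives $\log Z_\Lambda(\eta')\le N\eta'|\Lambda|$. Take $\eta'=\min\{\eta/2,\,c/(2N)\}$. Since $\log Z_\Lambda$ is convex in $\log\eta$, the right side of (3.8) is at least

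$$\frac{c|\Lambda|}{2\log(\eta/\eta')}.$$

Dividing by $|\Lambda|$ and passing to the limit gives $\mu(\phi(x_0))>0$. By stationarity, the output $y_*$ at $i_1$ is more likely under $\mu$ than under uniform colors. □

PROOF OF THE UNKNOWN RANGE THEOREM, PARTS (i) AND (ii). Let $d=2$ and $q\ge4$, and let $T_\lambda$ be the noise of level $\varepsilon$. Given a set of tiles, compute the interaction $W$ of Lemma 3.

If there is no infinite snake, then $\mu T_\lambda\in\mathscr M(W')$ for some $W'$, so $(W,\varepsilon)$ is confounded with $(W',0)$. Conversely, suppose that $(W,\varepsilon)$ is confounded with $(W',\varepsilon')$, where $\varepsilon'\ne\varepsilon$ corresponds to $\lambda'$. Then $\mu T_{\lambda/\lambda'}\in\mathscr M(W')$, so there is no infinite snake. Thus the noise level is identifiable if and only if an infinite snake exists, and (T1) applies.

For $d>2$, use $W$ in every plane parallel to the first two axes. These planes are independent before and after the noise, so the same equivalence holds. This proves (i).

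For (ii), group the pixels in horizontal pairs and regard $(+,+)$, $(-,-)$, $(+,-)$ and $(-,+)$ as the colors 1, 2, 3 and 4. Black and white fields of period two become stationary fields with four colors, and the noise becomes the symmetric matrix $T_\lambda\otimes T_\lambda$. On a pair $(x',x'')$ we have

$$u=\tfrac12(x'+x''),\qquad v=\tfrac12(x'-x''),\qquad u^2=\tfrac12(1+x'x'').$$

Hence (3.5) holds for this matrix, with last value $(1-\lambda^2)/2$. The proofs of Lemma 3 and of (i) apply unchanged. □

PROOF OF THE SINGULAR NOISE THEOREM. If every $K_i$ has rank 1, all pairs are confounded. If every $K_i$ has rank $q$, then $\mu K=\mu'K$ implies $\mu=\mu'$. The pairs are then confounded exactly when $W$ and $W'$ have the same one-pixel conditional laws, which is a finite check. In all other cases apply Lemma 4 and (T2). □

To state the consequences, recall that Barsky and Gandolfi consider homogeneous polynomials $Q$ in the probabilities of the patterns on a pixel and its neighbors. They call $Q$ null if it vanishes identically in the trial value of $\varepsilon$ when noise of that level is removed from the observed probabilities.

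COROLLARY. *Let $d=2$, and consider rational interactions $W$ satisfying Dobrushin's condition.*

(i) *For stationary black and white fields, no algorithm decides from $W$ and $Q$ whether $Q$ vanishes on the field, or whether $Q$ is null. This holds even for linear $Q$.*

(ii) *For $q\ge4$ and fixed rational $\varepsilon\in(0,1-1/q)$, no computable function of $W$ bounds the least range of a pair $(W',\varepsilon')$, with $\varepsilon'\neq\varepsilon$, that is confounded with $(W,\varepsilon)$, whenever such a pair exists.*

(iii) *In the undecidable cases of the singular noise theorem, there is no computable $m(W)$ with the following property: whenever $W$ and $W'\equiv1$ give different observed laws, these laws are at total variation distance at least $1/2$ on $[1,m(W)]^2$.*

PROOF. (i) Let $Q$ be the probability that the central pixel is black minus the probability that it is white. Adding or removing symmetric noise multiplies $Q$ by a nonzero number, so $Q$ is null exactly when it vanishes on the field. Apply Lemma 4 with the pixels of $2\mathbb Z^2$ missing and the others observed exactly. Its proof shows that $Q$ vanishes if and only if there is no closed patch.

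(ii) Such a bound, together with Lemma 1 and Tarski's theorem, would decide identifiability.

(iii) The marginals of $\mu$ can be computed to any accuracy, by enlarging a box until all boundary conditions agree to that accuracy. We could therefore tell whether the distance on $[1,m(W)]^2$ is $0$ or at least $1/2$, and so decide whether the laws are equal. □

**4. One dimension and few colors.** It remains to prove part (iii) of the unknown range theorem. The two cases are decidable for different reasons.

*One dimension.* Here the range of a competing interaction can be bounded. The argument is of a kind familiar for functions of Markov chains [compare Gurvits and Ledoux (2005)]. Recall that for $d=1$ a Markov field of range $R$ is the same as a stationary Markov chain of order at most $R$ with positive transition probabilities.

LEMMA 5. *Let $d=1$, let $\mu$ have range $R$, and let $\lambda>0$. If $\mu T_\lambda$ is a Markov field, it has range at most $q^{2R}$.*

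PROOF. Use the last $R$ colors as the state of the chain. The probability of a word $w=c_1\cdots c_m$ under $\mu T_\lambda$ is then

$$P(w)=\alpha A_w\mathbf 1,\qquad A_w=A_{c_1}\cdots A_{c_m},$$

for a row vector $\alpha$ and matrices $A_c$ of size $q^R$. This law has order at most $k$ if and only if $P(swt)P(w)=P(sw)P(wt)$ for all words $s,t$ and all $w$ with $|w|\ge k$. Equivalently, every vector $\alpha A_s\otimes\alpha$ annihilates the space

$$E_k=\operatorname{span}\big\{(A_w\otimes A_w)(A_t\mathbf 1\otimes\mathbf 1-\mathbf 1\otimes A_t\mathbf 1):\ |w|\ge k,\ t\text{ arbitrary}\big\}.$$

Now $E_{k+1}=\sum_c(A_c\otimes A_c)E_k\subset E_k$. The spaces therefore decrease strictly until they become constant. Their dimension is at most $q^{2R}$, so they are constant from $k=q^{2R}$ on. □

*Two or three colors.* The construction in Lemma 3 needs two nonzero functions of one color with mean zero and disjoint supports, and this requires four colors. The next proof shows that a dependent stationary field cannot remain Markov under symmetric noise without such a pair.

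LEMMA 6. *Let $q\le3$ and $0<\lambda<1$. If $\mu$ and $\mu T_\lambda$ are both Markov fields, then both are product measures.*

PROOF. Let $X$ be the original image and $Y$ the observed one. For either field, call $j$ a neighbor of $i$ if the conditional law at $i$, given the rest, depends on the color at $j$. This happens exactly when the conditional law of the two pixels is not always a product, so the relation is symmetric. It is also translation invariant.

Since $T_\lambda$ is invertible, one field is a product if and only if the other is. Suppose that neither is. Order $\mathbb Z^d$ lexicographically. Let $S$ be the set of neighbors of $0$ for $Y$, let $m=\max S>0$, and put $B=S\cup\{0\}$. Let $\rho>0$ be the largest neighbor of $0$ for $X$. Then $w=m+\rho$ lies outside $B$, and $m$ is its only $X$-neighbor in $B$. Consequently there are configurations $x$ and $x'$ outside $B$, differing only at $w$, such that the ratio of the two conditional laws of $X_B$ is a nonconstant function $f$ of $X_m$ alone.

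Let $p(\cdot\mid Y_S)$ be the law of $Y_0$ given the rest of $Y$. By the first part of the proof of Lemma 1, applied to this set $B$, it is also the law of $Y_0$ given $Y_S$ and $X_{B^c}$.

Fix a color $c$ and a pattern $y$ on $S\setminus\{m\}$. Condition on $Y_{S\setminus\{m\}}=y$ and $X_{B^c}=x$. Let $\nu$ be the resulting law of $X_m$, which is strictly positive. Let $g(k)$ be the probability that $Y_0=c$ given also $X_m=k$. Replacing $x$ by $x'$ reweights $\nu$ by $f$ and leaves $g$ unchanged. Conditioning further on $Y_m=b$ reweights the law of $X_m$ by $1+\kappa\mathbf 1_{\{b\}}$, where $\kappa=q\lambda/(1-\lambda)>0$.

For both $x$ and $x'$, the mean of $g$ after this last conditioning is $p(c\mid y,b)$. Hence $f$ and $g$ are uncorrelated under $\nu$ reweighted by $1+\kappa\mathbf 1_{\{b\}}$. Let $\bar f$ and $\bar g$ be these functions centered under $\nu$, and let $C=\nu(\bar f\bar g)$. The vanishing of the covariance reads

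$$(1+\kappa\nu(b))\,C+\kappa\nu(b)\bar f(b)\bar g(b)=0\qquad\text{for every }b. \tag{4.1}$$

Summing over $b$ gives $(q+2\kappa)C=0$. Thus $C=0$, and (4.1) gives $\bar f\bar g\equiv0$.

The function $\bar f$ is nonzero and centered, so its support has at least two colors. Then $\bar g$ is supported on at most one color and, being centered, is zero. It follows that $p(c\mid y,b)$ does not depend on $b$. Since $c$ and $y$ were arbitrary, this contradicts $m\in S$. □

PROOF OF THE UNKNOWN RANGE THEOREM, PART (iii). If $d=1$ and $W$ has range $R$, Lemma 5 lets us restrict $W'$ to range $q^{2R}$. The existence of $W'$ and $\varepsilon'\ne\varepsilon$ satisfying (2.2) is then decidable by Tarski's theorem.

Let $q\le3$. If two pairs with different noise levels are confounded, one of the two fields is the image of the other under some $T_\lambda$ with $\lambda<1$. By Lemma 6 both are product measures. Conversely, a product measure remains one under noise, so its pair is confounded with a noiseless pair. Thus the noise level is identifiable exactly when $\pi_W(x_0\mid x_{\{0\}^c})$ depends on $x_{\{0\}^c}$, which is a finite check. □

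Two questions are not settled here. We have not proved or disproved the smallest root conjecture in its original form, for stationary black and white images and patterns on a single neighborhood. We also do not know whether identifiability with unknown range is decidable for two or three colors when the noise is an arbitrary unknown invertible channel. In that case neither of two confounded fields need be a noisy version of the other, and the positivity used in Lemma 6 is lost.
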